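# Logarithmic Memory Sketches for Near Neighbor Search on Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the memory needed to report the exact nearest neighbors of a stable query after one pass over $N$ points. Suppose that a locality-sensitive hash (LSH) with $r$ values makes the query collide with each neighbor with probability at least $\alpha$, and with every other point with probability at most $\beta$. Coleman, Baraniuk and Shrivastava gave a sketch of $O(N^b\log^3N)$ bits, which is sub-linear when $\beta<\alpha^7/r^2$. We find an explicit threshold $\tau_r(\alpha)\ge\alpha^2/r$ such that, for fixed parameters, the optimal size is $\Theta(\log N)$ bits when $\beta<\tau_r(\alpha)$ and $\Theta(N\log N)$ bits otherwise. The memory therefore drops exponentially, on the largest parameter region where a general sub-linear guarantee is possible. We also give a near-optimal sketch for parameters that vary with $N$, and a linear sketch whose exponent is at most $b/2$.

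## 1 Introduction

Near neighbor search asks which points of a dataset $\mathcal D=x_1,\dots,x_N$ are most similar to a query $q$. In the streaming version, the points are seen once and the query arrives afterwards. We must compress $\mathcal D$ into a sketch from which the indices of the $v$ nearest neighbors can be read.

Arbitrary queries require linear memory. Coleman, Baraniuk and Shrivastava (2020) showed that *stable* queries, whose neighbors are well separated from the remaining data, can require less. Their RACE-CMS sketch uses $O(N^b\log^3N)$ bits, where $b$ depends on the separation and on the range of the hash. This leaves two questions. Is a power of $N$ necessary? How stable must a query be before sub-linear memory becomes possible? We answer both.

### 1.1 Our Contribution

For $r\ge2$, define

$$
\tau_r(\alpha)=
\begin{cases}
\dfrac{\alpha^2}{r-2}, & \alpha<1-\sqrt{2/r},\\[3mm]
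\dfrac1r-\dfrac{2(1-\alpha)}{r+\sqrt{2r}}, & \alpha\ge1-\sqrt{2/r}.
\end{cases}
$$

Our main result (Theorem 7) is that the optimal memory is $\Theta(\log N)$ bits for $\beta<\tau_r(\alpha)$ and $\Theta(N\log N)$ bits for $\beta\ge\tau_r(\alpha)$. The logarithmic sketch is one-pass and mergeable. It answers a query in $O(\log N)$ operations, compared with $O(N^{b+1}\log^3N)$ for RACE-CMS.

For example, take $r=8$ and $\alpha=0.9$. The RACE-CMS bound is sub-linear only for $\beta$ below about $0.0075$. Our sketch is logarithmic for all $\beta<13/120\approx0.108$, and this value cannot be raised.

Two further results cover the other features of RACE-CMS.

- If the parameters vary with $N$ and $b<1$, then $vr/\alpha$ bits suffice up to logarithmic factors. For $r\ge3$ this is optimal up to such factors (Corollary 7.1).
- If deletions must be supported, there is a linear sketch of $O(N^{b'}\log N)$ bits with $b'\le b/2$ (Theorem 5).

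Optimality refers to guarantees that hold for every LSH family with range $r$, which is the generality of the earlier theorem. A particular family may be easier.

## 2 Applications

**Robust Caching:** A cache may need to identify a stored item from a perturbed copy. Our threshold says how distinctive the item must be for a small summary to suffice.

**Distributed Data Streaming:** Devices that share hash functions can sketch their data separately and merge the results in any order. Below the threshold, every message has $O(\log N)$ bits.

### 2.1 Related Work

*Table 1: Sketches for stable queries, with all parameters except $N$ fixed.*

| Method | Size (bits) | Sub-linear when | Comments |
|---|---|---|---|
| Storing all hash values | $N\log N$ | never | any $\beta<\alpha$ |
| RACE-CMS | $N^b\log^3N$ | $\beta<\alpha^7/r^2$ | linear |
| Farthest-point reduction (below) | $\log N$ | $\beta<\frac1r-\frac{1-\alpha}2$ | $v=1$ |
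| This work, Theorem 3 | $\log N$ | $\beta<\tau_r(\alpha)$ | optimal size and region |
| This work, Theorem 5 | $N^{b'}\log N$ | $\beta<\alpha^2/r$ | linear |

Indyk and Wagner (2018) handle arbitrary approximate queries with near-linear memory. Engels, Coleman and Shrivastava (2021) obtain sub-linear query time for stable queries, but their index lists every point. Danait, Das and Bhore (2025) obtain sub-linear memory for approximate search under a Poisson model of the data. We know of no published improvement to the memory bound of RACE-CMS under its own hypotheses.

**Farthest Points in Streams:** The closest precedent is the algorithm of Agarwal and Sharathkumar (2010), refined by Halldórsson, Matsakis and Veselý (2025). It answers $(\sqrt2+\epsilon)$-approximate Euclidean farthest-point queries from a number of stored points that depends only on $\epsilon$. The factor $\sqrt2$ is optimal.

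One can apply this algorithm here by mapping hash values to the vertices of a regular simplex and negating the query. This gives the third row of Table 1. For $v=1$, it already reaches our threshold when $r=2$ or $\alpha=1$. In all other cases it falls short, and it gives nothing when $\alpha\le1-2/r$.

**Codes and Count Arrays:** The value $\tau_r(1)=1/r$ is the Plotkin threshold for $r$-ary codes, and we borrow the idea of averaging over coordinates from Plotkin (1960). Low LSH counts were used to detect outliers by Luo and Shrivastava (2018) and to retain diverse samples by Coleman et al. (2022). Ranking by collision counts appears in Wang et al. (2018). Our new ingredients are an outlier score with a sharp bound, the matching hard instances, and a cascade of saturating counters.

### 2.2 Problem Statement

An LSH family with range $r\ge2$ is a distribution over functions $h$ into $[r]=\{1,\dots,r\}$. Write $p(x,q)=\Pr[h(x)=h(q)]$. This probability decreases with distance. Let $p_1\ge\dots\ge p_N$ be its sorted values over $\mathcal D$, which may contain repeated points. The first $v<N$ points in this order are the *neighbors* of $q$.

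**Definition 1.** For $0\le\beta<\alpha\le1$, a query is *$(\alpha,\beta)$-stable* if $p_v\ge\alpha$ and $p_{v+1}\le\beta$.

**Definition 2.** A sketch *answers* $q$ if, with probability at least $1-\delta$, it reports exactly the indices of the $v$ neighbors.

Throughout, $0<\delta\le1/3$, and the data and query are fixed independently of the hash functions. As in the bound for RACE-CMS, the descriptions of the hash functions are not charged to the sketch. Our lower bounds also allow free shared randomness. We write $\log$ for the base 2 logarithm.

### 2.3 Background

A RACE array counts the data points in each bucket of an LSH function. Combining these arrays with compressed sensing gives the result that we improve.

**Theorem 1** (Coleman, Baraniuk and Shrivastava, 2020). *For fixed parameters, $(\alpha,\beta)$-stable queries can be answered from $O(N^b\log^3N)$ bits, where*

$$b=\frac{6\log(1/\alpha)+2\log r}{\log(\alpha/\beta)}.$$

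Given independent hash functions $h_1,\dots,h_L$, the *signature* of $x$ is $\sigma(x)=(h_1(x),\dots,h_L(x))$. For strings $y,z\in[r]^L$, let $\hat p(y,z)$ be the fraction of positions where they agree.

## 3 Intuition

A neighbor of a very stable query must often land in a sparsely populated bucket. With only $r$ buckets, few points can do this. Instead of estimating all $N$ similarities, we can keep these few points and discard the rest before the query is known.

Let $S$ be a list of signatures, and let $\mu_j(a)$ be the fraction of them with symbol $a$ in position $j$. Thus $\mu_j$ is a normalized RACE array for $S$. For $\lambda\ge0$, define

$$g_\lambda(\mu,a)=\max_{c\in[r]}\big(\lambda\mathbf 1[c=a]-\mu(c)\big),\qquad
\operatorname{score}_\lambda(y)=\frac1L\sum_{j=1}^Lg_\lambda(\mu_j,y_j).$$

The score measures how well any query could agree with $y$ while avoiding $S$ as a whole. We show that when $S$ is large enough, its lowest-scoring member is not a neighbor of any query below the threshold. It is then safe to evict that member. Put $\lambda_r=2/(r+\sqrt{2r})$.

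**Algorithm 1: Sketching with margin $\gamma\in(0,1/r]$**

1. Set $L=\lceil8\gamma^{-2}\ln(N/\delta)\rceil$, $m=\lceil4v/\gamma\rceil$ and $k=\lceil2/\sqrt{r\gamma}\rceil$.
2. Create an empty buffer $S_\lambda$ for each $\lambda\in\Lambda=\{\lambda_r/k,2\lambda_r/k,\dots,\lambda_r\}$.
3. When $x_i$ arrives, add $(i,\sigma(x_i))$ to every buffer.
4. While some $S_\lambda$ has more than $m$ entries, evict an entry of least $\operatorname{score}_\lambda$, computed from the current contents of $S_\lambda$.

**Algorithm 2: Querying**

1. Compute $\hat p(\sigma(x_i),\sigma(q))$ for each stored index $i$.
2. Report the $v$ distinct indices with the largest values.

To merge sketches of disjoint parts of the stream, join the corresponding buffers and apply step 4.

## 4 Theory

This section states the results. Complete proofs are in the supplementary materials.

### 4.1 Safe Eviction

Let $\phi(\lambda)=(r-2)\lambda^2/4$. The key inequality is deterministic and holds for all queries at once.

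**Theorem 2.** *Let $0\le\lambda\le\lambda_r$, and let $y^*$ have the least $\operatorname{score}_\lambda$ in a list $S$. Then every $z\in[r]^L$ satisfies*

$$\frac1{|S|}\sum_{y\in S}\hat p(y,z)\ \ge\ \lambda\,\hat p(y^*,z)-\phi(\lambda).$$

The maximum of $\lambda\alpha-\phi(\lambda)$ over this range of $\lambda$ is $\tau_r(\alpha)$. Because Algorithm 1 tries a grid of values of $\lambda$, it does not need to know $\alpha$.

**Theorem 3.** *Algorithms 1 and 2 answer every query with $p_{v+1}\le\tau_r(p_v)-\gamma$, using*

$$O\big(v\,\gamma^{-7/2}\log(N/\delta)\big)$$

*bits. The same expression bounds the number of hash evaluations and arithmetic operations per insertion or query. The guarantee holds under any sequence of merges.*

### 4.2 Large Ranges and Small Collision Probabilities

If $r$ is large or $\alpha$ is small, then $\gamma$ is necessarily small. A different sketch, made of integer arrays, is more economical in this case.

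**Theorem 4.** *If $\beta\le\alpha^2/(32r)$, a one-pass sketch answers $(\alpha,\beta)$-stable queries using*

$$O\Big(\frac r\alpha\,(v+\log N)\log N\,\log\frac N\delta\Big)$$

*bits.*

The implied constants in Theorems 3 to 6 are absolute.

### 4.3 Linear Sketches

Suppose now that pairs $(i,x_i)$ can be inserted and deleted, and that the surviving pairs have distinct indices in $[N]$. Stability refers to the surviving data.

**Theorem 5.** *For $\beta>0$, a linear sketch answers $(\alpha,\beta)$-stable queries using*

$$O\Big(\frac{vr}\alpha(32N)^{b'}\log N\,\log\frac v\delta\Big)\ \text{bits},\qquad b'=\frac{\log(r/\alpha)}{\log(\alpha/\beta)}\le\frac b2.$$

### 4.4 Memory Lower Bounds

The next bounds apply even to sketches built offline. They need only the weaker guarantee used by Coleman et al. (2020): the output is a set of $v$ indices, and each neighbor individually belongs to it with probability at least $2/3$.

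**Theorem 6.** *Let $N\ge128v$. In each case below, there is an LSH family with range $r$ for which $(\alpha,\beta)$-stable queries require the stated number of bits.*

1. *Always, $\Omega(v\log(N/v))$.*
2. *If $r\ge3$, $\Omega(\min\{N,vr/\alpha\}\log(N/v))$.*
3. *If $\beta\ge\tau_r(\alpha)$, $\Omega(N\log(N/v))$.*

*The families are coordinate sampling for weighted Hamming distances. For fixed parameters with $\beta>\tau_r(\alpha)$, part 3 holds for uniform coordinate sampling on $[r]^d$ with $d=O(\log N)$.*

### 4.5 Near-Neighbor Sketch Size

**Theorem 7 (Main theorem).** *Fix $r\ge2$, $v\ge1$, $0\le\beta<\alpha\le1$ and $\delta\in(0,1/3]$. The least number of bits with which a one-pass sketch can answer $(\alpha,\beta)$-stable queries, in the worst case over LSH families with range $r$, is*

$$
\begin{cases}
\Theta(\log N), & \beta<\tau_r(\alpha),\\
\Theta(N\log N), & \beta\ge\tau_r(\alpha).
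\end{cases}
$$

*The first case includes all parameters with $b<1$.*

**Corollary 7.1.** *Let $r,v,\alpha,\beta$ depend arbitrarily on $N$. Whenever $b<1$, the size bound of Theorem 4 is achievable. For constant $\delta$, $r\ge3$ and $N\ge\max\{128v,vr/\alpha\}$, it is within a factor $O(\log^3N)$ of optimal.*

## 5 Conclusion

For fixed stability parameters, the memory needed for near neighbor search jumps from $\Theta(\log N)$ to $\Theta(N\log N)$ at an explicit threshold. Below it, a buffer of constantly many outliers contains the answer. At or above it, storing every signature is optimal up to a constant factor.

We have not determined the best dependence on the margin $\gamma$, or the optimal memory with deletions. For the related diameter problem, deletions are known to force polynomial memory (Khanna et al., 2025; Padaki et al., 2026).

## References

- Agarwal, P. K. and Sharathkumar, R. Streaming algorithms for extent problems in high dimensions. SODA, 2010.
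- Coleman, B., Baraniuk, R. G. and Shrivastava, A. Sub-linear memory sketches for near neighbor search on streaming data. ICML, 2020. arXiv:1902.06687.
- Coleman, B., Geordie, B., Chou, L., Elworth, R. A. L., Treangen, T. and Shrivastava, A. One-pass diversified sampling with application to terabyte-scale genomic sequence streams. ICML, 2022.
- Danait, V., Das, S. and Bhore, S. Sublinear sketches for approximate nearest neighbor and kernel density estimation. arXiv:2510.23039, 2025.
- Engels, J., Coleman, B. and Shrivastava, A. Practical near neighbor search via group testing. NeurIPS, 2021.
- Eppstein, D. and Goodrich, M. T. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. IEEE TKDE, 2011.
- Halldórsson, M. M., Matsakis, N. and Veselý, P. Streaming diameter of high-dimensional points. ESA, 2025.
- Indyk, P. and Motwani, R. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC, 1998.
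- Indyk, P. and Wagner, T. Approximate nearest neighbors in limited space. COLT, 2018.
- Khanna, S., Padaki, A., Singal, K. and Waingarten, E. A polynomial space lower bound for diameter estimation in dynamic streams. FOCS, 2025.
- Luo, C. and Shrivastava, A. Arrays of (locality-sensitive) count estimators (ACE): anomaly detection on the edge. WWW, 2018.
- Padaki, A., Singal, K. and Waingarten, E. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.
- Plotkin, M. Binary codes with specified minimum distance. IRE Transactions on Information Theory, 1960.
- Wang, Y., Shrivastava, A., Wang, J. and Ryu, J. Randomized algorithms accelerated over CPU-GPU for ultra-high dimensional similarity search. SIGMOD, 2018.

## 6 Supplementary Materials

The proofs follow the order of Section 4. We first collect the elementary facts that they use.

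**The threshold:** Let $a_r=1-\sqrt{2/r}$. Direct calculation gives

$$\lambda_r\le\min\{1/2,\,2/r\},\qquad\phi(\lambda_r)=\lambda_r-\frac1r,\qquad\phi'(\lambda_r)=a_r<1.$$

Hence $\phi(\lambda)-\lambda$ decreases on $[0,\lambda_r]$, and

$$\lambda-\frac1r\le\phi(\lambda)\qquad(0\le\lambda\le\lambda_r).\tag{1}$$

On the same interval, $\lambda\alpha-\phi(\lambda)$ is maximized at $\lambda=2\alpha/(r-2)$ if $\alpha<a_r$, and at $\lambda_r$ otherwise. Therefore

$$\tau_r(\alpha)=\max_{0\le\lambda\le\lambda_r}\big(\lambda\alpha-\phi(\lambda)\big).\tag{2}$$

In particular, $\tau_r$ is continuous and nondecreasing. Taking $\lambda=\alpha\lambda_r$ for the lower bound and using $\lambda_r\le1/2$ for the upper bound gives

$$\alpha^2/r\le\tau_r(\alpha)\le\alpha/2.\tag{3}$$

**Tail bounds:** Let $X$ be binomial with $n$ trials. Hoeffding's inequality bounds the probability of a deviation of at least $\epsilon n$ from the mean, in a given direction, by $e^{-2n\epsilon^2}$. We also use the Chernoff bounds

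$$\Pr[X<\theta/2]\le e^{-\theta/8}\ \text{ if }\mathbb EX\ge\theta,\qquad\Pr[X\ge t]\le(e\,\mathbb EX/t)^t\ \text{ for }t>0.\tag{4}$$

## 7 Theory: Complete Proofs

### 7.1 Safe Eviction

We begin by bounding the average score in one coordinate.

**Lemma 1.** *For every distribution $\mu$ on $[r]$ and every $0\le\lambda\le\lambda_r$,*

$$G:=\sum_a\mu(a)\,g_\lambda(\mu,a)\le\phi(\lambda).$$

*Proof.* Put $t=\min_a\mu(a)$, $s=\lambda+t$ and $f(z)=z\max\{s-z,0\}$. Since $g_\lambda(\mu,a)=\max\{\lambda-\mu(a),-t\}$, we have

$$G=-t+\sum_af(\mu(a)).$$

If $z_1,\dots,z_r\in[0,s]$ sum to 1, then Cauchy–Schwarz and (1) give

$$-t+\sum_af(z_a)=\lambda-\sum_az_a^2\le\lambda-\frac1r\le\phi(\lambda).\tag{5}$$

This proves the lemma when no bucket has mass above $s$.

Otherwise, one bucket has mass above $s$ and contributes zero to $\sum_a f(\mu(a))$. A different bucket has mass $t$ and contributes $t\lambda$. The other $r-2$ buckets have total mass less than $u=1-s-t$, so $u>0$.

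*Case 1: $u\ge(r-2)s/2$.* Then $rs/2\le1$. Using $f\le s^2/4$ on the other buckets,

$$G\le-t+t\lambda+\frac{(r-2)(\lambda+t)^2}4=\phi(\lambda)+t\Big(\frac{r\lambda}2+\frac{(r-2)t}4-1\Big).$$

The last parenthesis is at most $rs/2-1\le0$.

*Case 2: $u<(r-2)s/2$.* Then $r\ge3$, and $w=u/(r-2)$ is less than $s/2$. The function $z\mapsto f(\min\{z,s/2\})$ is concave, nondecreasing and at least $f$. By Jensen's inequality, the other buckets contribute at most $(r-2)f(w)$. Since $f(s)=0$,

$$G\le-t+f(s)+f(t)+(r-2)f(w).$$

The $r$ numbers $s,t,w,\dots,w$ lie in $[0,s]$ and sum to 1, so (5) applies. ∎

*Proof of Theorem 2.* The average score over $S$ is $\frac1L\sum_j\sum_a\mu_j(a)g_\lambda(\mu_j,a)$. By Lemma 1, this is at most $\phi(\lambda)$, and hence so is the least score. For every $z$,

$$\lambda\hat p(y^*,z)-\frac1{|S|}\sum_{y\in S}\hat p(y,z)=\frac1L\sum_j\big(\lambda\mathbf 1[z_j=y_j^*]-\mu_j(z_j)\big)\le\operatorname{score}_\lambda(y^*)\le\phi(\lambda).\qquad∎$$

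*Proof of Theorem 3.* Fix a query with $p_{v+1}\le\tau-\gamma$, where $\tau=\tau_r(p_v)$.

**Signatures:** Write $\hat p_i=\hat p(\sigma(x_i),\sigma(q))$. By Hoeffding's inequality and a union bound, with probability at least $1-Ne^{-L\gamma^2/8}\ge1-\delta$,

$$\hat p_i>p_v-\frac\gamma4\ \text{ for all neighbors},\qquad\hat p_i<p_{v+1}+\frac\gamma4\ \text{ for all other points}.\tag{6}$$

Assume (6). The rest of the argument is deterministic, so it does not matter that the buffers depend on the hash functions.

**Choice of buffer:** Some $\lambda\in\Lambda$ satisfies $\lambda p_v-\phi(\lambda)\ge\tau-\gamma/4$. If $p_v\ge a_r$, take $\lambda_r$. Otherwise the maximizer $\lambda^*$ in (2) is a stationary point, and the nearest grid point loses

$$\phi(|\lambda-\lambda^*|)\le\frac{\phi(\lambda_r)}{k^2}\le\frac1{rk^2}\le\frac\gamma4.$$

**Survival:** Suppose that a neighbor is evicted from this buffer, during an insertion or a merge. Just before the eviction, Theorem 2 and (6) show that the average of $\hat p_i$ over the buffer is at least

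$$\lambda(p_v-\gamma/4)-\phi(\lambda)\ge\tau-\frac{3\gamma}8.$$

The buffer has more than $m$ entries, of which at most $v$ are neighbors. The same average is therefore at most

$$p_{v+1}+\frac\gamma4+\frac vm\le\tau-\frac\gamma2.$$

This is a contradiction, so all neighbors remain stored. By (3), $p_v-p_{v+1}\ge\gamma$. Thus (6) ranks them above all other points, and Algorithm 2 is correct.

**Cost:** The buffers hold $O(km)$ entries of $O(L\log r+\log N)$ bits each. Since $k\le3/\sqrt{r\gamma}$ and $\log r=O(\sqrt r)$, the total is $O(v\gamma^{-7/2}\log(N/\delta))$ bits.

Scores can be computed one coordinate at a time with $r\le m$ counters. This fits in the same space and takes $O(kmL)$ operations per insertion. Each score, multiplied by $L|S_\lambda|$, has the form $A+B\lambda$ with integers $A,B$, so comparisons can be made exactly. A query also takes $O(kmL)$ operations. ∎

### 7.2 Large Ranges and Small Collision Probabilities

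Here we avoid storing signatures. Points pass through a cascade of count arrays, and the bound on the number of survivors halves at each level.

*Proof of Theorem 4.* Set $J=\lceil\log N\rceil$ and $R=\lceil16\alpha^{-1}\ln(2N^2/\delta)\rceil$.

**Construction:** Level $\ell\in[J]$ has $R$ rows. Each row has an independent hash function and $r$ counters with capacity $c_\ell=2^\ell v$. Every point enters at level $J$.

At level $\ell$, the point increments its counter in each row where that counter is below capacity. If it makes at least $\alpha R/4$ increments and $\ell>1$, it continues to level $\ell-1$. At level 1, every increment also records the point's index in that cell.

A query reads its $R$ cells at level 1 and reports the $v$ most frequent indices. The sketch has $JRr$ counters and at most $2vRr$ recorded indices. Each takes $O(\log N)$ bits, which gives the stated size.

**Number of arrivals:** At most $8rc_\ell/\alpha$ points reach level $\ell$. For $\ell=J$, this follows from $N\le c_J$. For $\ell<J$, level $\ell+1$ permits at most $2Rrc_\ell$ increments in total, and each point that passes it makes at least $\alpha R/4$ of them.

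**Neighbors:** Fix a level $\ell$ and condition on the hash functions of all higher levels. This fixes the points that reach level $\ell$, independently of that level's hash functions. Let $x$ be a neighbor among them.

Call a row *good* if $h(x)=h(q)$ and fewer than $c_\ell/2$ arriving non-neighbors hash to $h(q)$. By Markov's inequality, the second condition fails with probability at most

$$\frac{\beta\cdot8rc_\ell/\alpha}{c_\ell/2}=\frac{16r\beta}\alpha\le\frac\alpha2.$$

The rows are therefore independently good with probability at least $\alpha/2$. In a good row, $x$ finds its counter below $c_\ell/2+v\le c_\ell$ and increments it. By (4), $x$ makes at least $\alpha R/4$ increments, except with probability $e^{-\alpha R/16}$.

**Non-neighbors:** Since $\beta\le\alpha/64$, a given non-neighbor collides with $q$ in at least $\alpha R/4$ rows of level 1 with probability at most $(4e\beta/\alpha)^{\alpha R/4}\le e^{-\alpha R/4}$.

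The total failure probability is at most $(vJ+N)e^{-\alpha R/16}\le\delta$. When nothing fails, the indices that occur at least $\alpha R/4$ times in the query's cells are exactly those of the neighbors. ∎

### 7.3 Linear Sketches

We combine LSH concatenation (Indyk and Motwani, 1998) with recovery of small sets from power sums (see Eppstein and Goodrich, 2011).

*Proof of Theorem 5.* Choose a prime $P\in(N,2N]$, and set

$$K=\Big\lceil\frac{\log(32N)}{\log(\alpha/\beta)}\Big\rceil,\qquad R=\Big\lceil16\alpha^{-K}\ln\frac{2v}\delta\Big\rceil.$$

Build $R$ tables, each indexed by its own concatenation of $K$ independent hashes. A cell stores $\sum_i i^j\bmod P$ for $j=0,\dots,v$, where $i$ ranges over the indices in that cell. These sums are linear in the updates.

The sum for $j=0$ is the number of indices in the cell. If it is at most $v$, Newton's identities determine $\prod_i(X-i)$ over $\mathbb F_P$, and hence the indices. A query decodes those of its $R$ cells that hold at most $v$ indices, and reports the $v$ most frequent indices.

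We have $\beta^K\le\alpha^K/(32N)$. In each table, with probability at least $\alpha^K-N\beta^K\ge\alpha^K/2$, the query's cell contains a given neighbor and no non-neighbor. That neighbor is then decoded.

Put $t=R\alpha^K/4\ge4\ln(2v/\delta)$. By (4), every neighbor is decoded at least $t$ times, except with probability $ve^{-R\alpha^K/16}\le\delta/2$. The probability that some non-neighbor is decoded at least $t$ times is at most

$$N\Big(\frac{eR\beta^K}t\Big)^t\le N\Big(\frac e{8N}\Big)^t\le e^{-t}\le\frac\delta2.$$

The size is $O(Rr^Kv\log N)$, and $(r/\alpha)^K\le(r/\alpha)(32N)^{b'}$. ∎

### 7.4 Memory Lower Bounds

An *$(\alpha,\beta)$-system of size $n$* consists of points $y_0,y_1,\dots,y_n$ and queries $q_1,\dots,q_n$ such that $p(y_i,q_i)\ge\alpha$, and $p(y_j,q_i)\le\beta$ whenever $j\ne i$.

**Lemma 2.** *Suppose that such a system exists and that $M=\lfloor N/v\rfloor\ge\max\{n,128\}$. Then every sketch with the guarantee of Section 4.4 needs at least $\frac16nv\log M$ bits.*

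*Proof.* Divide the first $vM$ positions of the dataset into $v$ blocks of length $M$. Independently in each block, place $y_1,\dots,y_n$ at uniformly random distinct positions. Fill all other positions with $y_0$.

Let $Z_{ij}$ be the position of $y_i$ in block $j$. The query $q_i$ is stable, and its neighbors are at $Z_{i1},\dots,Z_{iv}$. The geometric mean of the largest $n$ factors of $M!$ is at least $(M!)^{1/M}\ge M/e$. Hence

$$H(Z)=v\log\frac{M!}{(M-n)!}\ge nv\log(M/e).$$

Let $W$ consist of the sketch and all randomness used to build and query it. The randomness is independent of $Z$, so the sketch has at least $H(Z)-H(Z\mid W)$ bits.

Let $\ell_{ij}$ be the number of indices in block $j$ that are reported for $q_i$. Given $W$, we can specify $Z_{ij}$ by first saying whether it was reported. If it was, there are $\ell_{ij}\le2^{\ell_{ij}}$ candidates. Otherwise, which has probability at most $1/3$, there are at most $M$. Thus

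$$H(Z_{ij}\mid W)\le1+\mathbb E\ell_{ij}+\tfrac13\log M.$$

Since $\sum_j\ell_{ij}\le v$, summing gives $H(Z\mid W)\le nv(2+\frac13\log M)$. The size is therefore at least

$$nv\big(\tfrac23\log M-\log e-2\big)\ge\tfrac16nv\log M,$$

where we used $\log M\ge7$. ∎

*Proof of Theorem 6.* We describe each system by a finite random experiment that assigns a symbol of $[r]$ to every $y_j$ and $q_i$. Regard the outcomes as coordinates, weighted by their probabilities. Each point or query is then a string, and sampling a coordinate is an LSH family with range $r$. Its collision probability is one minus the weighted Hamming distance. In each part, the bound follows from Lemma 2.

**Part 1:** Take $n=1$. Give $y_1$ and $q_1$ the symbol 1, and give $y_0$ the symbol 2.

**Part 2:** Take $n=\min\{M,\lfloor(r-2)/\alpha\rfloor\}$, so that $nv=\Omega(\min\{N,vr/\alpha\})$. Choose a uniformly random set of $\min\{n,r-2\}$ indices from $[n]$. Give each chosen pair $(y_i,q_i)$ its own symbol from $[r-2]$. Give all other points the symbol $r-1$, and all other queries the symbol $r$.

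Matched pairs collide with probability $\min\{1,(r-2)/n\}\ge\alpha$. Unmatched pairs never collide.

**Part 3:** Take $n=M$. In each of the following experiments, the pairs $(y_i,q_i)$ for $i=0,\dots,n$ are treated independently. The query $q_0$ is not used.

- *Experiment $A(a)$.* With probability $a$, give $y_i$ and $q_i$ the same uniform symbol from $[r-2]$. Otherwise give them the symbols $r-1$ and $r$, respectively.
- *Experiment $B$.* Give $y_i$ and $q_i$ the same uniform symbol from $[r]$.

For $r\ge3$ and $a\le a_r$, experiment $A(a)$ has matched collision probability $a$ and unmatched collision probability $a^2/(r-2)=\tau_r(a)$. For $r=2$ we only use $A(0)$, where both probabilities are $0=\tau_2(0)$. In experiment $B$, the two probabilities are $1$ and $1/r=\tau_r(1)$.

If $\alpha<a_r$, use $A(\alpha)$. Otherwise, toss one coin for the whole system: run $B$ with probability $(\alpha-a_r)/(1-a_r)$, and run $A(a_r)$ with the remaining probability. Since $\tau_r$ is affine on $[a_r,1]$, in both cases

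$$p(y_i,q_i)=\alpha,\qquad p(y_j,q_i)=\tau_r(\alpha)\le\beta\quad(j\ne i).$$

**Uniform weights:** Suppose that $\beta>\tau_r(\alpha)$. If $\alpha<1$, use continuity to choose $\alpha'\in(\alpha,1]$ with $\tau_r(\alpha')<\beta$. If $\alpha=1$, put $\alpha'=1$, in which case matched pairs always agree.

Use $d$ independent outcomes of the experiment for $\alpha'$ as equally weighted coordinates. By Hoeffding's inequality and a union bound over $O(N^2)$ pairs, some choice with $d=O(\log N)$ is an $(\alpha,\beta)$-system. ∎

### 7.5 Near-Neighbor Sketch Size

*Proof of Theorem 7.* If $\beta<\tau_r(\alpha)$, apply Theorem 3 with $\gamma=\tau_r(\alpha)-\beta\le1/r$. Every $(\alpha,\beta)$-stable query satisfies its hypothesis because $\tau_r$ is nondecreasing. Part 1 of Theorem 6 gives the matching lower bound.

If $\beta\ge\tau_r(\alpha)$, part 3 of Theorem 6 gives $\Omega(N\log N)$. For the upper bound, store all $N$ signatures, with length $\lceil8(\alpha-\beta)^{-2}\ln(N/\delta)\rceil$. As in (6), ranking by $\hat p$ is correct with probability at least $1-\delta$.

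Finally, $b<1$ is equivalent to $\beta<\alpha^7/r^2$. By (3), this implies $\beta<\tau_r(\alpha)$. ∎

*Proof of Corollary 7.1.* We have $\beta<(\alpha^2/r)(\alpha^5/r)$. If $\alpha^5/r\le1/32$, Theorem 4 applies. Otherwise $r<32$ and $\alpha>1/2$, so (3) gives

$$\tau_r(\alpha)-\beta\ge\frac{\alpha^2}{2r}>\frac1{256}.$$

Theorem 3 with $\gamma=1/256$ then uses $O(v\log(N/\delta))$ bits, which is within the claimed bound. The optimality statement follows from part 2 of Theorem 6. ∎
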